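\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\title{Bilateral Boundary Control of a Cascaded Diffusion-ODE System\\ via a Single Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Vazquez and Krstic on exponential stabilization, in $L^2\times\R^n$, of a heat equation that is actuated at both ends and drives a stabilizable linear ODE from an arbitrary interior point. The target state is reflected oddly across the nearer boundary. One Volterra transformation with a closed-form kernel then maps the target system onto the closed loop, so no kernel PDE has to be solved. Uniqueness for linear ODEs shows that the resulting gains are those of the original folding design, once the kernel equations of that design are corrected: some signs and a coefficient must be changed, and a term from a companion paper must be restored. The corrected equations are shown to be solvable. The restored term is shown to be necessary when the ODE is unstable and the coupling point is off center.
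\end{abstract}

\section{Preliminaries}
\subsection{Introduction}
When a control input reaches a finite-dimensional plant by diffusion, the actuation path is a parabolic PDE that the feedback must compensate. Krstic \cite{K} solved this problem by backstepping, with explicit kernels, for an ODE attached to the unactuated end of a heat equation. Zhou, Ren and Xu \cite{ZRX} treated interior coupling with one controller. Natarajan \cite{N} stabilizes a general class of PDE-ODE cascades by means of a Sylvester equation, which leads to a different feedback and a different target system.

Bilateral designs use a controller at each end. Vazquez and Krstic \cite{VK} obtained them from a Volterra integral over an interval symmetric about the midpoint. For an off-center point, Chen, Vazquez and Krstic \cite{CVKb} fold the domain into a $2\times2$ system with unequal diffusivities and apply two successive transformations. Kerschbaum and Deutscher \cite{KD} extended folding to coupled parabolic systems.

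The result considered here is Theorem 4 of Chen, Vazquez and Krstic \cite{CVK}, where folding is used to stabilize an ODE coupled at an arbitrary interior point. That argument rests on a $2\times2$ hyperbolic kernel system coupled to an ODE, solved through infinitely many reflections of characteristics, and on a second kernel problem deferred to \cite{CVKb}. We know of no other proof for this feedback law.

We keep the original length scale and build the map from the target to the plant. The kernels are those of the inverse transformation in \cite{K}, and they are integrated over a symmetric interval as in \cite{VK}. For an off-center point this interval leaves the domain. However, the target state vanishes on the boundary, so the classical method of images supplies the missing values. Reflection moves points toward the coupling point, and hence the transformation remains of Volterra type. The design then needs only a convolution identity and a Neumann series. (Domain extension is used in backstepping for another purpose, namely higher-dimensional geometries, in \cite{V}.)

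The theorem of \cite{CVK} defines its gains through solutions of kernel equations, and these equations cannot be taken exactly as printed. We prove the theorem with the equations corrected as described in Section \ref{sec:cond}. The hypotheses, the target system, the gain formulas and the stability conclusion are unchanged.

Section \ref{sec:model} states the model. Section \ref{sec:design} constructs the feedback and proves stability. Section \ref{sec:fold} identifies the gains with those of \cite{CVK}, which completes the proof of that theorem. It also recovers the individual folded kernels, although the stability proof does not use them. Section \ref{sec:concl} concludes.

\subsection{Notation}
The spaces $L^2$, $H^2$ and $H^1_0$ are taken over the interval $J$ defined below. The state space is $\cX=L^2\times\R^n$, with $\norm{(u,Z)}^2=\norm{u}_{L^2}^2+|Z|^2$. Primes denote spatial derivatives, $I$ is the identity, and
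\[
(f*h)(s)=\int_0^s f(s-\tau)h(\tau)\,d\tau,\qquad s\ge0 .
\]
A classical solution of $\dot X=\cA X$ with domain $\cD\subset\cX$ is a $C^1$ curve in $\cX$ that lies in $\cD$ and satisfies the equation. The system is \emph{well-posed} if $\cD$ is dense, every initial state in $\cD$ has a unique classical solution, and the solution operators extend to a strongly continuous semigroup on $\cX$. The orbits of this semigroup are called solutions.

\section{Model and problem formulation}\label{sec:model}
The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
\partial_t u(y,t)&=\varepsilon\,\partial_y^2u(y,t), &\qquad \dot Z(t)&=AZ(t)+Bu(y_0,t),\\
u(-1,t)&=\cU_1(t), & u(1,t)&=\cU_2(t),
\end{aligned}
\end{equation}
where $\varepsilon>0$, $y_0\in(-1,1)$, and the pair $A\in\R^{n\times n}$, $B\in\R^{n\times1}$ is stabilizable.

\begin{assum}\label{as:side}
$y_0\le0$. This loses no generality, because $y$ may be replaced by $-y$.
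\end{assum}

We use the coordinate $s=y-y_0$ and keep the name $u$ for the state. The domain becomes
\[
J=[s_1,s_2]=[-\ell_1,\ell_2],\qquad \ell_1=1+y_0\le\ell_2=1-y_0 .
\]
The differential equations in \eqref{eq:plant} read $\dot X=\cA X$, where $X=(u,Z)$ and
\[
\cA(u,Z)=\bigl(\varepsilon u'',\,AZ+Bu(0)\bigr),\qquad (u,Z)\in H^2\times\R^n .
\]

\section{State-feedback design}\label{sec:design}
Stabilizability provides a nominal gain, and any such gain may be used.

\begin{assum}\label{as:gain}
$\Gamma_0\in\R^{1\times n}$ is such that $A_0=A+B\Gamma_0$ is Hurwitz.
\end{assum}

The target system is that of \cite{CVK}, written without folding:
\begin{equation}\label{eq:target}
\partial_tw=\varepsilon\,\partial_s^2w,\qquad \dot Z=A_0Z+Bw(0,t),\qquad w(s_1,t)=w(s_2,t)=0 .
\end{equation}
Its operator is $\cA_0(w,Z)=(\varepsilon w'',A_0Z+Bw(0))$, restricted to $\cD_0=(H^2\cap H^1_0)\times\R^n$.

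\subsection{The transformation $T$}
Define
\begin{equation}\label{eq:gm}
\gamma(s)=\Gamma_0\sum_{j\ge0}\frac{s^{2j}}{(2j)!}\Bigl(\frac{A_0}{\varepsilon}\Bigr)^{j},
\qquad
m(s)=\frac1{2\varepsilon}\int_0^{\max\{s,0\}}\gamma(\tau)B\,d\tau .
\end{equation}
Thus $\gamma$ is even, $\gamma(0)=\Gamma_0$ and $\varepsilon\gamma''=\gamma A_0$. Extend $w\in L^2$ to $[-\ell_2,\ell_2]$ by odd reflection across $-\ell_1$:
\[
\tilde w(\xi)=w(\xi)\quad(\xi\in J),\qquad \tilde w(\xi)=-w(-2\ell_1-\xi)\quad(-\ell_2\le\xi<-\ell_1).
\]
The transformation is $T(w,Z)=(u,Z)$, where
\begin{equation}\label{eq:T}
u=w+Vw+\gamma Z,\qquad (Vw)(s)=\int_{-|s|}^{|s|}m(|s|-|\xi|)\,\tilde w(\xi)\,d\xi .
\end{equation}

\begin{lem}\label{lem:inter}
For every $(w,Z)\in\cX$, the function $u-w$ lies in $H^2$, with value $\Gamma_0Z$ and derivative $0$ at $s=0$. If $w\in H^2$ and $w(-\ell_1)=0$, then $\cA T(w,Z)=T\cA_0(w,Z)$.
\end{lem}

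\begin{proof}
Put $h(s)=\tilde w(s)+\tilde w(-s)$, so that $(Vw)(s)=(m*h)(|s|)$. Since $m$ is smooth on $[0,\ell_2]$ and $m(0)=0$,
\[
(m*h)'=m'*h,\qquad (m*h)''=m'(0^+)h+m''*h .
\]
So $m*h$ is an $H^2$ function with zero value and derivative at $0$, and the same holds for its even extension. This proves the first claim.

If $w\in H^2$ and $w(-\ell_1)=0$, then $\tilde w\in H^2(-\ell_2,\ell_2)$, and $\tilde w''$ is the odd reflection of $w''$. Also $h(0)=2w(0)$ and $h'(0)=0$. Placing the derivatives on $h$ gives $(m*h)''=m*h''+2m'w(0)$, that is,
\[
\varepsilon(Vw)''=V(\varepsilon w'')+\gamma Bw(0).
\]
With $\varepsilon\gamma''=\gamma A_0$ and $u(0)=w(0)+\Gamma_0Z$ we obtain
\[
\varepsilon u''=(I+V)(\varepsilon w'')+\gamma\bigl(A_0Z+Bw(0)\bigr),\qquad AZ+Bu(0)=A_0Z+Bw(0).
\]
These are the two components of the second claim.
\end{proof}

\subsection{The inverse transformation}
\begin{lem}\label{lem:inv}
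$T$ is bounded and boundedly invertible on $\cX$. Its inverse is given by
\begin{equation}\label{eq:inv}
w(s)=u(s)-\int_J\kappa(s,\xi)u(\xi)\,d\xi-\psi(s)Z,
\end{equation}
where $\kappa$ and $\psi$ are continuous and $\kappa(s,\xi)=0$ for $|\xi|\ge|s|$.
\end{lem}

\begin{proof}
Changing variables in the reflected part of \eqref{eq:T} shows that $V$ has the continuous kernel
\[
v(s,\xi)=m(|s|-|\xi|)-m(|s|-\xi-2\ell_1),\qquad s,\xi\in J .
\]
Since $\xi+2\ell_1\ge|\xi|$ on $J$, this kernel vanishes for $|\xi|\ge|s|$. Let $C=\max|v|$. By induction, the kernel $v_j$ of $V^j$ is continuous, vanishes for $|\xi|\ge|s|$, and satisfies
\[
|v_j(s,\xi)|\le C\,\frac{(2C|s|)^{j-1}}{(j-1)!}.
\]
Hence the Neumann series for $(I+V)^{-1}$ converges, and \eqref{eq:inv} holds with
\begin{equation}\label{eq:kappa}
\kappa=\sum_{j\ge1}(-1)^{j-1}v_j,\qquad \psi(s)=\gamma(s)-\int_J\kappa(s,\xi)\gamma(\xi)\,d\xi ,
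\end{equation}
the sum being uniformly convergent.
\end{proof}

\subsection{Stability of the target system $(w,Z)$}
Let $\mu_*=\min\{\varepsilon\pi^2/4,\ -\max\operatorname{Re}\sigma(A_0)\}>0$, where $\sigma$ denotes the spectrum.

\begin{lem}\label{lem:target}
System \eqref{eq:target} is well-posed. For each $\mu\in(0,\mu_*)$ there is a constant $\Pi$ such that all solutions satisfy
\begin{equation}\label{eq:decay}
\norm{(w(\cdot,t),Z(t))}\le\Pi e^{-\mu(t-t_0)}\norm{(w(\cdot,t_0),Z(t_0))},\qquad t\ge t_0 .
\end{equation}
\end{lem}

\begin{proof}
Take $t_0=0$. The functions $\phi_j(s)=\sin(j\pi(s+\ell_1)/2)$, $j\ge1$, form an orthonormal basis of $L^2$. Put $\lambda_j=\varepsilon j^2\pi^2/4$. For an initial state $(\sum_j\beta_j\phi_j,Z_0)\in\cD_0$, the unique classical solution is
\[
w(\cdot,t)=\sum_j\beta_je^{-\lambda_jt}\phi_j,\qquad Z(t)=e^{A_0t}Z_0+\int_0^te^{A_0(t-\tau)}Bw(0,\tau)\,d\tau .
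\]
Clearly $\norm{w(\cdot,t)}_{L^2}\le e^{-\mu t}\norm{w(\cdot,0)}_{L^2}$. Choose $M$ with $|e^{A_0t}|\le Me^{-\mu t}$. As $|\phi_j(0)|\le1$,
\[
e^{\mu t}|Z(t)|\le M|Z_0|+M|B|\sum_j\frac{|\beta_j|}{\lambda_j-\mu}.
\]
By the Cauchy--Schwarz inequality, the last sum is at most a constant times $\norm{w(\cdot,0)}_{L^2}$. This proves \eqref{eq:decay} on $\cD_0$. The solution operators and the bound extend to $\cX$ by density.
\end{proof}

\subsection{Main result: closed-loop stability}
\begin{thm}\label{thm:main}
Under Assumptions \ref{as:side} and \ref{as:gain}, apply to \eqref{eq:plant} the feedback
\begin{equation}\label{eq:fb}
\begin{pmatrix}\cU_1(t)\\ \cU_2(t)\end{pmatrix}
=\int_{-1}^1\begin{pmatrix}F_1(y)\\F_2(y)\end{pmatrix}u(y,t)\,dy+F_3Z(t),
\end{equation}
with gains
\[
F_1(y)=\kappa(s_1,y-y_0),\qquad F_2(y)=\kappa(s_2,y-y_0),\qquad F_3=\begin{pmatrix}\psi(s_1)\\ \psi(s_2)\end{pmatrix}.
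\]
The closed loop is well-posed and exponentially stable in $L^2\times\R^n$. More precisely, for every pair $(\Pi,\mu)$ for which \eqref{eq:decay} holds, and so for every $\mu\in(0,\mu_*)$,
\[
\norm{(u(\cdot,t),Z(t))}\le\bar\Pi e^{-\mu(t-t_0)}\norm{(u(\cdot,t_0),Z(t_0))},\qquad \bar\Pi=\|T\|\,\|T^{-1}\|\,\Pi .
\]
\end{thm}

\begin{proof}
The closed loop is $\dot X=\cA X$ on the set $\cD$ of those $(u,Z)\in H^2\times\R^n$ with $u(s_i)=\cU_i$ for $i=1,2$. Let $(u,Z)=T(w,Z)$. By Lemma \ref{lem:inter}, $u\in H^2$ if and only if $w\in H^2$. In that case \eqref{eq:inv} gives $w(s_i)=u(s_i)-\cU_i$. Hence $T\cD_0=\cD$, and $\cA T=T\cA_0$ on $\cD_0$ by Lemma \ref{lem:inter}. The isomorphism $T$ therefore maps the solutions of \eqref{eq:target} bijectively onto those of the closed loop, and Lemma \ref{lem:target} finishes the proof.
\end{proof}

\section{Well-posedness of the folded kernel system}\label{sec:fold}
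We now show that \eqref{eq:fb} is the feedback of \cite{CVK}. Assumptions \ref{as:side} and \ref{as:gain} remain in force.

\subsection{Kernel conditions}\label{sec:cond}
Put $a=\ell_1/\ell_2$. Folding identifies a function $u$ on $J$ with the pair $U(x)=(u(-\ell_1x),u(\ell_2x))^T$, $x\in[0,1]$. The folded and unfolded $L^2$ norms are equivalent, so decay rates are unaffected. The two transformations of the folding design are $W=S_1(u,Z)$ and $\Omega=S_2W$, where
\begin{align}
W(x)&=U(x)-\int_0^xK(x,\eta)U(\eta)\,d\eta-\Gamma(x)Z,\label{eq:S1}\\
\Omega_1&=W_1,\qquad
\Omega_2(x)=W_2(x)-\int_0^x\bigl(q(x,\eta)\ \ p(x-\eta)\bigr)W(\eta)\,d\eta-\int_x^1r(x,\eta)W_1(\eta)\,d\eta .\label{eq:S2}
\end{align}
All kernels are continuous, $K=(k_{ij})$ is $2\times2$, and $\Gamma$ has rows $\Gamma_1,\Gamma_2$. In \cite{CVK} one has $r=0$. The term with $r$ is from \cite[(41)]{CVKb}.

The \emph{folding feedback} is the condition $\Omega(1)=0$ solved for $U(1)$:
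\begin{equation}\label{eq:foldfb}
\begin{pmatrix}\cU_1\\ \cU_2\end{pmatrix}=\int_0^1K(1,\eta)U(\eta)\,d\eta+\Gamma(1)Z+\int_0^1\begin{pmatrix}0&0\\q(1,\eta)&p(1-\eta)\end{pmatrix}W(\eta)\,d\eta .
\end{equation}
Note that $r$ does not appear. Substituting \eqref{eq:S1} and returning to the variable $y$ gives exactly the gain formulas \cite[(75)--(79)]{CVK}.

The kernel equations express that $S_1$ takes the plant to an intermediate system and that $S_2$ takes this system to the target. Since the kernels are only assumed continuous, we state the equations in that weak form. Regard $W$ and $\Omega$ as functions on $J$. The intermediate PDE is $\partial_tW=\cL W$, where
\[
(\cL W)(s)=\varepsilon W''(s)+g(s)W(-as),
\]
with $g$ continuous on $[0,\ell_2]$ and zero for $s<0$. The conditions are as follows.
\begin{itemize}
\item[(C1)] For all $X=(u,Z)\in H^2\times\R^n$, the function $W=S_1X$ is in $H^2$, and
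\[
S_1\cA X=\cL W,\qquad W(0)=u(0)-\Gamma_0Z,\qquad W'(0)=u'(0).
\]
\item[(C2)] For all $W\in H^2$ with $W(-\ell_1)=0$, one has $S_2W\in H^2$ and $S_2\cL W=\varepsilon(S_2W)''$.
\end{itemize}

Only (C1) and (C2) are used in the proofs below. For comparison with \cite{CVK}, let $\varepsilon_i=\varepsilon/\ell_i^2$ and $E=\operatorname{diag}(\varepsilon_1,\varepsilon_2)$, and let $G$ be the $2\times2$ matrix whose only nonzero entry is $G_{21}(x)=g(\ell_2x)$. Two integrations by parts give the differential form of (C1),
\begin{gather*}
E\partial_x^2K-\partial_\eta^2K\,E=-G(x)K,\qquad E\Gamma''=\Gamma A-G\Gamma,\qquad \Gamma_i(0)=\Gamma_0,\qquad\Gamma_i'(0)=0,\\
K=0,\quad E\partial_xK+\partial_\eta K\,E=G\qquad\text{on }\eta=x,\\
k_{i1}=ak_{i2},\quad \varepsilon_1\partial_\eta k_{i1}+\varepsilon_2\partial_\eta k_{i2}=-\Gamma_iB\qquad\text{on }\eta=0,
\end{gather*}
and that of (C2),
\begin{gather*}
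\varepsilon_2\partial_x^2q-\varepsilon_1\partial_\eta^2q=G_{21}(\eta)p(x-\eta),\qquad \varepsilon_2\partial_x^2r=\varepsilon_1\partial_\eta^2r,\\
q=r,\quad(\varepsilon_2-\varepsilon_1)\partial_\eta(q-r)=G_{21}\qquad\text{on }\eta=x,\\
q(x,0)=ap(x),\qquad\partial_\eta q(x,0)=a^2p'(x),\qquad r(x,1)=r(0,\eta)=\partial_xr(0,\eta)=0\quad(\eta>0).
\end{gather*}
Apart from $r$, these are the equations of \cite{CVK} with the following corrections, in the numbering of that paper. The right sides of (25), (26), (39), (40) and the term $\Gamma B\Theta$ in (31) change sign. In (37) and (38) the factor $a$ belongs on the first term, as (10) and (30) require. The undefined quantity $c_2-c_1$ in (48) is zero. (Separately, the rate in (71) and (73) should have $\Pi_2$ in place of $\Pi_1$.)

\subsection{Uniqueness of the gains}
\begin{lem}\label{lem:unique}
For any kernels satisfying (C1) and (C2), $S_2S_1$ is the map \eqref{eq:inv}. Consequently the folding feedback \eqref{eq:foldfb} equals \eqref{eq:fb}.
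\end{lem}

\begin{proof}
For $Y=(w,Z)$ put $RY=S_2S_1TY-w$. Fix $j$. The space $\mathcal Y_j=\R\phi_j\times\R^n\subset\cD_0$ is finite-dimensional and invariant under $\cA_0$. On $[-\ell_1,0]$, the map $S_2$ changes nothing and $\cL W=\varepsilon W''$. So on that interval (C1) and Lemma \ref{lem:inter} give
\begin{equation}\label{eq:ode}
\varepsilon(RY)''=R\cA_0Y,\qquad (RY)(0)=(RY)'(0)=0\qquad(Y\in\mathcal Y_j).
\end{equation}
As $Y$ runs through a basis of $\mathcal Y_j$, this is a homogeneous linear ODE system with zero initial data. Thus $RY=0$ on $[-\ell_1,0]$. In particular $(S_1TY)(-\ell_1)=w(-\ell_1)=0$. Now (C2) applies, so \eqref{eq:ode} holds on all of $J$ and $RY=0$. Since $R$ is bounded and the spaces $\mathcal Y_j$ span a dense subspace of $\cX$, we get $R=0$. For continuous $u$, evaluating $u-S_2S_1(u,Z)$ at $s_1$ and $s_2$ gives both \eqref{eq:foldfb} and \eqref{eq:fb}, so the gains agree.
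\end{proof}

Theorem \ref{thm:main} and Lemma \ref{lem:unique} prove Theorem 4 of \cite{CVK} for every solution of the corrected kernel equations.

\subsection{Existence of the kernels}
It remains to see that such solutions exist. They are obtained by factoring $T^{-1}$.

\begin{lem}\label{lem:exist}
There are continuous $K,\Gamma,p,q,r$ and a function $g$ as above that satisfy (C1) and (C2).
\end{lem}

\begin{proof}
Let $\delta=(1-a)/(1+a)$, and write $f_\delta(s)=f(\delta s)$. Let $f\in C([0,\ell_2])$ solve
\begin{equation}\label{eq:f}
f=m-b*m,\qquad b=f-f_\delta .
\end{equation}
The $j$-th power of the operator $f\mapsto(f-f_\delta)*m$ has norm at most $(2\ell_2\max_{[0,\ell_2]}|m|)^j/j!$, so a Neumann series gives $f$. By \eqref{eq:f}, $f(0)=0$ and $f$ is smooth on $[0,\ell_2]$. Set $f=0$ on the negative axis. Define $(Dw)(s)=0$ for $s\le0$, and
\begin{equation}\label{eq:D}
(Dw)(s)=\int_{-s}^{-as}f(s+\xi)\tilde w(\xi)\,d\xi+\int_{-as}^sf_\delta(s-\xi)w(\xi)\,d\xi,\qquad s\ge0 .
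\end{equation}
The two kernels vanish at the outer limits and share the value $\theta(s)=f((1-a)s)$ at $\xi=-as$. So $(Dw)'$ is given by \eqref{eq:D} with $f',(f_\delta)'$ in place of $f,f_\delta$, and $D$ maps $L^2$ into $H^2$.

Suppose $w\in H^2$ and $w(-\ell_1)=0$. Substitute $\tau=s+\xi$ in the first integral and $\tau=s-\xi$ in the second, and differentiate twice. The terms in $\theta(s)w'(-as)$ have total coefficient $-2a-(1-a)+(1+a)=0$, which leaves $(Dw)''=D(w'')+2\theta'(s)w(-as)$ for $s>0$. With $g=-2\varepsilon\theta'$ on $[0,\ell_2]$, this says
\begin{equation}\label{eq:Dint}
\cL(I+D)w=(I+D)(\varepsilon w'').
\end{equation}

\emph{The second transformation.} The kernel of $D$ on $J\times J$ is
\[
f\bigl(\min\{s+\xi,\ \delta(s-\xi)\}\bigr)-f(s-\xi-2\ell_1).
\]
It is continuous, vanishes if $|\xi|\ge|s|$ or $s\le0$, and depends only on $s-\xi$ for $s,\xi\ge0$. The iterated kernels inherit these properties. By the series in Lemma \ref{lem:inv}, $S_2:=(I+D)^{-1}$ exists and has the form \eqref{eq:S2}: the regions $\xi\ge0$, $-as\le\xi\le0$ and $\xi\le-as$ supply $p$, $q$ and $r$. Condition (C2) follows from \eqref{eq:Dint}.

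\emph{The first transformation.} Define $S_1(u,Z)=W:=(I+D)w$, with $w$ given by \eqref{eq:inv}. For $s\ge0$ write $w_\pm(s)=\tilde w(\pm s)$ and $z=u-\gamma Z$, so that $z=w_++m*(w_++w_-)$. By \eqref{eq:f},
\[
z-b*z=w_++f_\delta*w_++f*w_- .
\]
Comparison with \eqref{eq:D} yields
\[
W(s)=z(s)-(b*z)(s)+\int_{-as}^0\bigl[f_\delta(s-\xi)-f(s+\xi)\bigr]w(\xi)\,d\xi,\qquad W(-as)=w(-as).
\]
Insert \eqref{eq:inv} for $w$. Both expressions then involve $u$ only on $[-as,s]$, through kernels that are continuous on each side of $0$. This is the form \eqref{eq:S1}.

Lemma \ref{lem:inter} gives the regularity and the values at $0$ required in (C1). Together with \eqref{eq:Dint}, it gives $S_1\cA X=\cL W$ whenever $w(-\ell_1)=0$. To remove this restriction, fix $s\in(0,\ell_2)$. On $(-as,s)$, neither side of the identity depends on $u$ near $-\ell_1$. By \eqref{eq:inv}, we can arrange $w(-\ell_1)=0$ by adding to $u$ a multiple of a sufficiently narrow smooth bump centered at $-\ell_1$. So the identity holds on every such interval $(-as,s)$, and (C1) follows.
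\end{proof}

\begin{rem}[The term $r$ is needed]
If $y_0=0$, then $D=0$ and we may take $p=q=r=0$. If $y_0<0$ and $A$ is not Hurwitz, then (C1) and (C2) have no solution with $r=0$. Indeed, for $|s|\le\ell_1$ we have $v(s,\xi)=m(|s|-|\xi|)$, so \eqref{eq:kappa} gives $\kappa(s,\xi)=\rho(|s|-|\xi|)$ with $m=\rho+2m*\rho$. If $r=0$, the value of $S_2S_1(u,Z)$ at $s=\ell_1$ involves $u$ only on $[-a\ell_1,\ell_1]$. Lemma \ref{lem:unique} then forces $\rho=0$, and hence $m=0$, on $[0,(1-a)\ell_1]$. By \eqref{eq:gm}, $\Gamma_0A_0^jB=0$ for all $j\ge0$. For large $|\lambda|$ it follows that
\[
\det(\lambda I-A)=\det(\lambda I-A_0)\bigl(1+\Gamma_0(\lambda I-A_0)^{-1}B\bigr)=\det(\lambda I-A_0),
\]
so $A$ is Hurwitz, a contradiction.
\end{rem}

\begin{rem}[The sign of $\Gamma_iB$ matters]
Take $y_0=0$, $\varepsilon=1$, $n=1$, $A=0$, $B=1$ and $\Gamma_0=-c$, where $c=4\cosh2/(\cosh2-2)>0$. The equations \cite[(26)--(40), (47)--(51)]{CVK} as printed are solved by $\Gamma_i=-c$, $k_{ij}=c(x-\eta)/2$ and $p=q=0$. The resulting closed loop has the growing solution $u=e^{4t}\cosh2y$, $Z=e^{4t}/4$.
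\end{rem}

\section{Conclusion}\label{sec:concl}
For a heat equation driving a stabilizable ODE from an interior point, one odd reflection of the target state gives an explicit Volterra equivalence between the target system and the closed loop. Stability follows directly, and the two transformations of the corrected folding design are a factorization of this equivalence. The closed form \eqref{eq:gm} relies on constant coefficients. Spatially varying reaction and advection terms are not treated here.

\end{document}
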